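# Assortment bandits for Markov chain choice under adversarial demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online assortment selection when customers substitute between $N$ products according to an unknown Markov chain. The chain is fixed, but an adversary chooses where each customer starts, and the seller observes only the purchase. We show that, for every chain and every family of feasible assortments of size at most $K$, the regret over $T$ customers can be kept to $\tilde O(N^{5/2}\sqrt{KT})$. Without constraints, the same bound holds against the best assortment for each individual customer, however often demand changes. For chains described by product features we obtain bounds that do not depend on $N$.

These results use a convex program of exponential size. For the unconstrained problem, when each substitution carries a known minimum risk of losing the customer, we also give a polynomial-time algorithm with $\sqrt T$ regret. Finally, we show that the regret becomes exponential in $N$ if the adversary may also change the chain.

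## 1 Introduction

In an assortment problem a seller offers a set of products to a customer, who buys one of them or leaves. The Markov chain choice model of Blanchet, Gallego and Goyal [3] divides this decision into two parts. A *demand* distribution selects the customer's first choice, and a *transition matrix* describes what she tries next when a product is not offered. The model contains the multinomial logit (MNL) model. When the parameters are known, the unconstrained problem is a linear program [3, 8], while the problem with a cardinality constraint is APX-hard [7].

When the parameters are unknown, the seller must learn from purchases, and performance is measured by *regret*. For the stationary MNL model the optimal regret under a cardinality constraint is $\tilde\Theta(\sqrt{NT})$ [1, 4], and product features remove the polynomial dependence on $N$ [5]. Less is known for Markov chains. Gupta and Hsu [16] identify the parameters from exact choice probabilities, and Gallego and Lu [13] learn an unconstrained assortment by comparing revenues. For the constrained problem, Li, Luo, Huang and Shi [19] give an explore-then-commit algorithm with regret $\tilde O(\mathrm{poly}(N)T^{2/3})$. All of this work assumes that the unknown parameters are constant.

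Demand, however, responds to seasons, advertising and competitors, and planning models allow it to vary with time [27]. The existing learning guarantees for changing preferences are much weaker. The MNL bounds of Foussoul, Goyal and Gupta [10] deteriorate with the amount of change. Han, Wang and Chen [17] show that adversarial MNL weights force regret of order $\sqrt{N^KT}$ for fixed $K$, even against a fixed assortment.

This leaves the question of whether regret $\mathrm{poly}(N)\sqrt T$ is possible when substitution is unknown and demand is arbitrary and hidden. The difficulty is that a sale does not show whether the product was a first choice or a substitute, so changing demand can imitate substitution. We answer the question affirmatively.

### 1.1 Main results and outline

Section 2 recalls the known parameter case. It then proves that the purchase probabilities solve a linear system whose conditioning depends only on the size of the assortment. Section 3 defines the learning problem and uses convex duality to reduce it to bounding a *decoupling constant*. This reduction specialises known methods [18, 20, 26].

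The main results are in Sections 4 and 5.

- **Arbitrary chains.** Theorem 4.2 gives regret $\tilde O(N^{5/2}\sqrt{KT})$ under adversarial demand and arbitrary constraints. Without constraints it bounds the dynamic regret, even if revenues and availability are also adversarial. Corollary 4.3 applies this to selling a limited inventory.
- **Chains with features.** Theorem 4.5 gives regret $\tilde O(Hd^2\sqrt T)$ for $d$-dimensional features, where $H$ bounds the expected number of visits that the chain makes to an assortment.
- **Polynomial time.** Theorem 5.3 gives dynamic regret $\tilde O(\gamma^{-1}N^{9/2}\sqrt T)$ when each substitution loses the customer with probability at least $\gamma$.

Appendix A shows that a changing transition matrix forces regret $\Omega(\sqrt{2^NT})$ for large $T$. Appendix B states two standard results that we use.

## 2 Markov chain choice with known parameters

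Let $[N]=\{1,\dots,N\}$ be the products, with $N\ge2$, and let the state $0$ mean no purchase. The transition matrix $\rho$ is a substochastic $N\times N$ matrix, and we set $\rho_{i0}=1-\sum_j\rho_{ij}$. We make the following assumption throughout.

**Assumption 2.1.** The state $0$ can be reached from every product, so that $\rho^n\to0$.

For $S\subseteq[N]$ write $S_+=S\cup\{0\}$. A customer starts from a distribution $\lambda$ on $[N]_+$ and follows $\rho$ until she is in $S_+$. The law of her final state is $x^\rho(\lambda,S)$, and we omit $\rho$ when it is clear. This law is linear in $\lambda$, and we extend it linearly to all $\lambda\ge0$. For revenues $r\in[0,1]^N$ the expected revenue is $\langle r,x(\lambda,S)\rangle$.

Vectors indexed by products are taken to be zero at the state $0$, and $N\times N$ matrices ignore that coordinate. We write $\delta_i$ for a unit vector and $\mathrm{TV}$ for total variation distance.

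### 2.1 Relationship to linear programs

Let $q_i$ be the expected number of times that the customer moves on from product $i$. Then $q\ge0$, $q$ vanishes on $S$, and on the products we have
$$\lambda-x(\lambda,S)=(I-\rho^\top)q. \tag{2.1}$$

Fix a set $A\subseteq[N]$ of available products and rewards $f\in\mathbb R^N$. Choosing $S\subseteq A$ is a stochastic shortest path problem [2], with Bellman equation
$$V_i=\max\{f_i,(\rho V)_i\}\quad(i\in A),\qquad V_i=(\rho V)_i\quad(i\notin A). \tag{2.2}$$
The $n$-th iterates of this operator from $V$ and $V'$ differ elementwise by at most $\rho^n|V-V'|$. Some iterate is therefore a contraction, and (2.2) has a unique solution. The solution is *superharmonic*, meaning that $V\ge\rho V$. The next lemma is complementary slackness between superharmonic vectors and the flows in (2.1).

**Lemma 2.1** ([3, 8])**.** *Let $V$ solve (2.2). For all $\lambda\ge0$ and $S\subseteq A$,*
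$$\langle\lambda,V\rangle-\langle f,x(\lambda,S)\rangle\ \ge\ \langle V-f,x(\lambda,S)\rangle\ \ge\ 0 .$$
*The left side is zero for $S=\{i\in A:V_i=f_i\}$. In particular, this assortment is optimal for every $\lambda$.*

*Proof.* By (2.1) the left side equals $\langle V-f,x(\lambda,S)\rangle+\langle V-\rho V,q\rangle$. Both terms are non-negative. For the stated set we have $V=f$ on $S$ and $V=\rho V$ off $S$, so both vanish. ∎

### 2.2 Relationship to hitting probabilities

The flow $q$ is never observed, so we look for equations that do not involve it. Make the chain irreducible by sending $0$ to a uniformly random product. For distinct $j,k\in[N]_+$, let $h_{jk}(i)$ be the probability that this chain, started at $i$, is at $j$ before it is at $k$.

If $j,k\in S_+$, the customer stops no later than her first visit to $\{j,k\}$. The strong Markov property then gives
$$\langle h_{jk},x(\lambda,S)\rangle=\langle h_{jk},\lambda\rangle\qquad\text{for all distinct }j,k\in S_+. \tag{2.3}$$
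The coefficients of these equations do not depend on $S$. We now show that the equations determine $x(\lambda,S)$ stably, however slowly the chain mixes.

**Lemma 2.2.** *For each $\rho$ and $S$ there are weights $\alpha_{jk}\in[0,1]$, indexed by pairs $j<k$ in $S_+$, with $\sum\alpha_{jk}\le|S|$ and the following property. For all distributions $x,y$ on $S_+$,*
$$\mathrm{TV}(x,y)\le\sum_{j<k}\alpha_{jk}\,|\langle h_{jk},x-y\rangle| .$$

*Proof.* We may assume $S\neq\emptyset$. Let $Q$ be the irreducible chain observed only while it is in $S_+$, and let $\mu$ be its stationary distribution. The restriction of $h_{jk}$ to $S_+$ is the corresponding hitting probability for $Q$. The matrix $L=\mathrm{diag}(\mu)(I-Q)$ has zero row and column sums, and its kernel consists of the constants.

The vector $Lh_{jk}$ vanishes outside $\{j,k\}$ and sums to zero. Therefore
$$Lh_{jk}=C_{jk}(\delta_j-\delta_k),$$
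where $C_{jk}>0$ is $\mu_j$ times the probability that $Q$ goes from $j$ to $k$ before returning to $j$. Clearly $C_{jk}\ge\mu_jQ_{jk}$. Since $h_{jk}+h_{kj}=1$, we also have $C_{jk}=C_{kj}$.

The $k$-th column of $L$ is
$$L\delta_k=\sum_{j\ne k}\mu_jQ_{jk}(\delta_k-\delta_j)=L\sum_{j\neq k}\frac{\mu_jQ_{jk}}{C_{jk}}h_{kj}.$$
So $\delta_k$ differs from the last sum by a constant. As $x-y$ sums to zero,
$$x_k-y_k=\sum_{j\ne k}\frac{\mu_jQ_{jk}}{C_{jk}}\langle h_{kj},x-y\rangle .$$
Put $c_{jk}=(\mu_jQ_{jk}+\mu_kQ_{kj})/2$ and $\alpha_{jk}=c_{jk}/C_{jk}\le1$. Summing absolute values over $k$ gives the stated inequality.

It remains to bound $\sum\alpha_{jk}$. This is Foster's network theorem [9] in a non-reversible form, compare Tetali [24]. The matrix
$$\bar L=\tfrac12(L+L^\top)=\sum_{j<k}c_{jk}(\delta_j-\delta_k)(\delta_j-\delta_k)^\top$$
is the Laplacian of a connected graph, and $h_{jk}^\top\bar Lh_{jk}=C_{jk}$. Writing $\bar L^+$ for the pseudoinverse, the Cauchy–Schwarz inequality gives
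$$1=\langle h_{jk},\delta_j-\delta_k\rangle^2\le C_{jk}\,(\delta_j-\delta_k)^\top\bar L^{+}(\delta_j-\delta_k).$$
Multiplying by $\alpha_{jk}$ and summing, we obtain $\sum\alpha_{jk}\le\mathrm{tr}(\bar L\bar L^+)=|S|$. ∎

## 3 Markov chain choice with unknown transitions and adversarial demand

We now let $\rho$ be an unknown member of a known class $\mathcal P$, and let demand lie in a known polytope $\Lambda$ of distributions. In the main case $\mathcal P$ contains all matrices satisfying Assumption 2.1 and $\Lambda$ contains all distributions. Each round $t=1,\dots,T$, with $T\ge2$, proceeds as follows.

1. The adversary chooses revenues $r_t\in[0,1]^N$, a non-empty family $\mathcal F_t$ of assortments of size at most $K$, and a demand $\lambda_t\in\Lambda$. These may depend on all earlier assortments and purchases.
2. The learner sees $r_t$ and $\mathcal F_t$, and offers a possibly random $S_t\in\mathcal F_t$.
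3. The learner sees the outcome $I_t\sim x(\lambda_t,S_t)$. It never sees $\lambda_t$.

A *policy* $\sigma$ assigns a member of $\mathcal F$ to each pair $(\mathcal F,r)$. With $R_t(S)=\langle r_t,x(\lambda_t,S)\rangle$, the regret against $\sigma$ and the *dynamic regret* are
$$\mathrm{Reg}(\sigma)=\mathbb E\sum_{t=1}^T\big[R_t(\sigma(\mathcal F_t,r_t))-R_t(S_t)\big],\qquad \mathrm{DReg}=\mathbb E\sum_{t=1}^T\Big[\max_{S\in\mathcal F_t}R_t(S)-R_t(S_t)\Big].$$
We call the problem *unconstrained* if each $\mathcal F_t$ consists of all subsets of some set $A_t$. With constraints, the dynamic regret can be linear: if only one product may be offered and nobody substitutes, the learner must guess each customer's first choice.

### 3.1 Covers and decoupling

Two properties of $(\mathcal P,\Lambda,K)$ control the regret. The second is a form of the information ratio of Russo and Van Roy [23] and the decoupling coefficient of Zhang [28].

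**Definition 3.1.** A finite set $\mathcal N\subseteq\mathcal P$ is a *cover* if each $\rho\in\mathcal P$ has some $\rho'\in\mathcal N$ with $\mathrm{TV}(x^\rho(\lambda,S),x^{\rho'}(\lambda,S))\le T^{-2}$ for all $\lambda\in\Lambda$ and $|S|\le K$.

**Definition 3.2.** Let $z$ be a finitely supported random index of triples $(\rho_z,\lambda_z,S_z)$ with $\rho_z\in\mathcal P$, $\lambda_z\in\Lambda$ and $|S_z|\le K$. Let $z'$ be an independent copy, and write
$$x_z(S)=x^{\rho_z}(\lambda_z,S),\qquad \bar x(S)=\mathbb E_z\,x_z(S),\qquad D_z^2=\mathbb E_{z'}\mathrm{TV}\big(x_z(S_{z'}),\bar x(S_{z'})\big)^2 .$$
We call $\Gamma>0$ a *decoupling constant* if, for every such $z$ and every $r\in[0,1]^N$,
$$\mathbb E_z\langle r,x_z(S_z)-\bar x(S_z)\rangle\le\sqrt{\Gamma\,\mathbb E_zD_z^2}.$$

### 3.2 Relationship to convex optimisation

We use exploration by optimisation, as in Lattimore and György [18] and Xu and Zeevi [26]. Following Liu, Wei and Zimmert [20], a hypothesis specifies only a policy and the fixed part of the environment. We include the argument for completeness.

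Let $Z$ be a finite set of hypotheses $z=(\rho_z,\sigma_z)$, and let $w$ be a positive distribution on $Z$. Given $(\mathcal F,r)$, put $S_z=\sigma_z(\mathcal F,r)$. The learner chooses a distribution $p$ on $\mathcal F$, together with the new weights $w'(z\mid S,j)$ that it will adopt after offering $S$ and seeing $j$.

This choice becomes convex in the variables $m(z,S,j)=p(S)w'(z\mid S,j)$. The same change of variables is used for optimistic planning by Neu and Pike-Burke [21] and Francis-Staite [11]. For $\eta>0$ we obtain the program
$$\inf_{p>0,\ m>0,\ v}\ v\qquad\text{such that}\qquad \sum_Sp(S)=1,\qquad \sum_z m(z,S,j)=p(S)\quad\forall S,j, \tag{A}$$
and, for every $z\in Z$ and every vertex $\lambda$ of $\Lambda$,
$$\sum_Sp(S)\big\langle r,x^{\rho_z}(\lambda,S_z)-x^{\rho_z}(\lambda,S)\big\rangle+\frac1\eta\sum_{S,j}x^{\rho_z}_j(\lambda,S)\,p(S)\log\frac{p(S)w(z)}{m(z,S,j)}\le v. \tag{3.1}$$
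The function $p\log(p/m)$ is jointly convex, so Program (A) is convex. By linearity in $\lambda$, a feasible point satisfies (3.1) for all $\lambda\in\Lambda$.

**Lemma 3.1.** *If $\Gamma$ is a decoupling constant, the value of Program (A) is at most $\eta\Gamma/8$.*

*Proof.* Slater's condition holds because $v$ is free. The value is therefore the maximum, over distributions $\nu$ on the constraints $(z,\lambda)$, of the infimum over $(p,m)$ of the $\nu$-average of the left side of (3.1).

Fix $\nu$, write $\nu(z)$ for its marginal, and let $\lambda_z=\mathbb E_\nu[\lambda\mid z]\in\Lambda$. By linearity, averaging over $\lambda$ replaces it by $\lambda_z$. This is the step that requires the chain to be fixed.

In the notation of Definition 3.2, let $p$ be the law of $S_z$, and set
$$m(z,S,j)=p(S)\,\nu(z)\,x_z(S)_j/\bar x(S)_j,$$
with $m(z,S,j)=p(S)\nu(z)$ when the denominator is zero. This point may have zero coordinates. By convexity, mixing in an arbitrarily small amount of a positive point shows that it still bounds the infimum. Its average is
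$$\mathbb E_z\langle r,x_z(S_z)-\bar x(S_z)\rangle-\frac1\eta\Big[\mathrm{KL}(\nu\,\|\,w)+\mathbb E_{z,z'}\mathrm{KL}\big(x_z(S_{z'})\,\|\,\bar x(S_{z'})\big)\Big].$$
Put $D^2=\mathbb E_zD_z^2$. By Pinsker's inequality the average is at most $\sqrt\Gamma D-2D^2/\eta\le\eta\Gamma/8$. ∎

#### Convex programming algorithm for unknown $\rho$ and hidden $\lambda_t$

**Require:** hypotheses $Z$, decoupling constant $\Gamma$, horizon $T$.

Let $w_1$ be uniform and $\eta=2\sqrt{\log|Z|/(\Gamma T)}$. If $|Z|=1$, simply follow the single policy. Otherwise, in each round $t$:

- **Step 1.** Find a feasible point of Program (A) for $(w_t,\mathcal F_t,r_t)$ with $v=\eta\Gamma/4$.
- **Step 2.** Offer $S_t\sim p$ and observe $I_t$.
- **Step 3.** Set $w_{t+1}(z)=m(z,S_t,I_t)/p(S_t)$.

**Proposition 3.2.** *Let $\Gamma$ be a decoupling constant and $\mathcal N$ a cover.*

*(a) For any finite class of policies $\Pi$, there is a learner with $\mathrm{Reg}(\sigma)\le\sqrt{\Gamma T\log(|\m!N||\Pi|)}+4$ for all $\sigma\in\Pi$.*

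*(b) In the unconstrained problem, there is a learner with $\mathrm{DReg}\le\sqrt{\Gamma T\log|\mathcal N|}+4$.*

*Proof.* For (a) take $Z=\mathcal N\times\Pi$. For (b) take one hypothesis for each $\rho_z\in\mathcal N$, and let $\sigma_z$ return the assortment of Lemma 2.1 for $\rho_z$. This assortment is optimal for every demand.

Suppose first that $\rho=\rho_z$. Condition on the past and on the adversary's choices in round $t$. By (3.1) at $\lambda_t$, the expected regret of this round against $\sigma_z$ is at most
$$\frac{\eta\Gamma}4+\frac1\eta\,\mathbb E\log\frac{w_{t+1}(z)}{w_t(z)}.$$
The logarithms telescope and $w_{T+1}(z)\le1$. The total is thus at most $\eta\Gamma T/4+\eta^{-1}\log|Z|=\sqrt{\Gamma T\log|Z|}$.

For general $\rho$, choose $\rho_z$ from the cover and keep the adversary's strategy unchanged. Every expected revenue changes by at most $T^{-2}$, which changes the regret sum by at most $2/T$. The law of the whole interaction changes by at most $1/T$ in total variation, and the regret sum lies in $[-T,T]$. Together these cost at most $4$. ∎

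## 4 Bounds on the decoupling constant

Here we bound $\Gamma$ and construct covers. We use the following fact in both cases. Let $X\in\mathbb R^n$ be a finitely supported random vector, let $\Sigma=\mathbb EXX^\top$, and put $\ell=(X^\top\Sigma^+X)^{1/2}$. Since $X$ lies in the range of $\Sigma$ almost surely,
$$|\langle g,X\rangle|\le(g^\top\Sigma g)^{1/2}\,\ell\quad\text{for all }g,\qquad\text{and}\qquad \mathbb E\ell^2\le n. \tag{4.1}$$

### 4.1 Arbitrary chains

In this subsection $\mathcal P$ and $\Lambda$ are unrestricted.

**Lemma 4.1.** *The number $\Gamma=KN(N+1)^2/2$ is a decoupling constant, and there is a cover with $\log|\mathcal N|=O(N^2\log(NT))$.*

*Proof.* Let $h^z_{jk}$ be the hitting probabilities of $\rho_z$. For each pair $j<k$ in $[N]_+$ define vectors in $\mathbb R^{N+1}$ by
$$g^z_{jk}=h^z_{jk}-\langle h^z_{jk},\lambda_z\rangle\mathbf 1,\qquad X^z_{jk}=\mathbb I\{j,k\in(S_z)_+\}\,\bar x(S_z).$$
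Whenever $j,k\in(S_{z'})_+$, equation (2.3) gives
$$\langle g^z_{jk},X^{z'}_{jk}\rangle=\langle h^z_{jk},\bar x(S_{z'})-x_z(S_{z'})\rangle .$$
As $0\le h^z_{jk}\le1$, it follows that $\mathbb E_{z'}\langle g^z_{jk},X^{z'}_{jk}\rangle^2\le D_z^2$. Applying (4.1) to each pair gives $|\langle g^z_{jk},X^z_{jk}\rangle|\le D_z\ell^z_{jk}$, where $\mathbb E(\ell^z_{jk})^2\le N+1$.

Now take the weights of Lemma 2.2 for $(\rho_z,S_z)$. They satisfy $\sum\alpha_{jk}^2\le K$, so
$$\langle r,x_z(S_z)-\bar x(S_z)\rangle\le D_z\sum_{j<k}\alpha_{jk}\ell^z_{jk}\le D_z\Big(K\sum_{j<k}(\ell^z_{jk})^2\Big)^{1/2}.$$
There are $N(N+1)/2$ pairs. Taking expectations and applying the Cauchy–Schwarz inequality proves the first claim.

For the cover, let $M=2NT^2$. Suppose that the hitting probabilities $h$ and $h'$ of two chains $\rho$ and $\rho'$ differ everywhere by at most $1/M$. Put $x=x^\rho(\lambda,S)$ and $y=x^{\rho'}(\lambda,S)$. Using (2.3) for both chains, for $j,k\in S_+$ we have
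$$|\langle h_{jk},x-y\rangle|=|\langle h_{jk}-h'_{jk},\lambda-y\rangle|\le2/M.$$
Lemma 2.2 then gives $\mathrm{TV}(x,y)\le T^{-2}$.

By Cramer's rule, each $h_{jk}(i)$ is a ratio $P_1/P_2$ of polynomials of degree at most $N$ in the $N^2$ entries of $\rho$, with $P_2>0$ on $\mathcal P$. The signs of $P_1-(l/M)P_2$ for $l=0,\dots,M$ determine $h_{jk}(i)$ to within $1/M$. There are at most $(N+1)^3(M+1)$ such polynomials in total. Choosing one chain for each sign pattern that occurs gives a cover, and Lemma B.1 bounds its size. ∎

Combining this with Proposition 3.2 gives our first main result.

**Theorem 4.2.** *For any finite class of policies $\Pi$ there is a learner such that, for every chain, every adversary and every $\sigma\in\Pi$,*
$$\mathrm{Reg}(\sigma)=O\Big(\sqrt{KN^3T\big(N^2\log(NT)+\log|\Pi|\big)}\Big).$$
*In particular, for a fixed family $\mathcal F$, the regret against every $S\in\mathcal F$ is $O\big(N^{5/2}\sqrt{KT\log(NT)}\big)$. In the unconstrained problem there is a learner with*
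$$\mathrm{DReg}=O\big(N^{5/2}\sqrt{KT\log(NT)}\big).$$

The constants are absolute. The bounds involve no mixing time, no minimum choice probability and no measure of how much $\lambda_t$ varies.

Since revenues and availability may be chosen adaptively, we can apply the theorem to a seller with limited stock. Golrezaei, Nazerzadeh and Rusmevichientong [15] obtain the competitive ratio $1-1/e$ for large inventories when each customer's choice model is known. Cheung, Ma, Simchi-Levi and Wang [6] add learning when customer types are observed. Their balancing argument now applies with the demand hidden.

**Corollary 4.3.** *Fix revenues $r$, inventories $n_1,\dots,n_N\ge1$ and any sequence $\lambda_1,\dots,\lambda_T$. Let $\mathrm{OPT}$ be the best expected revenue of a seller who knows $\rho$ and this sequence, and who may offer any products in stock. There is a seller, knowing neither, whose expected revenue is at least*
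$$(1-1/e)\,\mathrm{OPT}-O\big(N^3\sqrt{T\log(NT)}\big).$$

*Proof.* Let $g(u)=(e^u-1)/(e-1)$, and let $u_{t,i}$ be the fraction of product $i$ sold before round $t$. Run the unconstrained learner on the products in stock, with revenues $r_{t,i}=r_i(1-g(u_{t,i}))$.

No seller sells more than $n_i$ units of product $i$. So for every $\beta\ge0$,
$$\mathrm{OPT}\le\sum_in_i\beta_i+\sum_t\max_S\langle r-\beta,x(\lambda_t,S)\rangle .$$
Take the realised values $\beta_i=r_ig(u_{T+1,i})$, for which $r-\beta\le r_t$. A sold-out product has $r_{t,i}=0$, and removing it does not reduce the sales of other products. Hence
$$\mathrm{OPT}\le\mathbb E\Big[\sum_in_i\beta_i+\sum_tr_{t,I_t}\Big]+\mathrm{DReg}.$$
With $u=u_{T+1,i}$, the contribution of product $i$ to the bracket is at most
$$1+r_in_i\Big(g(u)+\int_0^u(1-g)\Big)=1+\frac e{e-1}\,r_in_iu .$$
Summing over $i$ and applying Theorem 4.2 completes the proof. ∎

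### 4.2 Chains with features

Suppose now that each product has known features $\phi_i,\psi_i\in\mathbb R^d$, which form the rows of matrices $\Phi$ and $\Psi$. Let $G=(I-\rho)^{-1}$, so that $G_{ij}$ is the expected number of visits to $j$ from $i$ when nothing is offered.

Given $H\ge1$, let $\mathcal P$ consist of the chains with
$$\rho=\Phi\Theta\Psi^\top\ \text{ for some }\Theta\in\mathbb R^{d\times d},\qquad \sum_{j\in S}G_{ij}\le H\quad\forall i,\ |S|\le K.$$
Let $\Lambda$ consist of the distributions whose restriction to the products is $\Psi u$ for some $u\in\mathbb R^d$. No bounds on the norms of the features are needed.

*Example 4.1.* If $\rho_{i0}\ge\gamma$ for all $i$, we may take $H=1/\gamma$. The MNL model with weights $v_j\le1$ has $G=I+\mathbf 1v^\top$, so we may take $H=K+1$.

**Lemma 4.4.** *The number $\Gamma=4H^2(d^2+d+1)$ is a decoupling constant, and there is a cover with $\log|\mathcal N|\le d^2\log(1+4HT^2)$.*

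*Proof.* From $G=I+\rho+\rho G\rho$ we see that $G=I+\Phi M\Psi^\top$ for some $d\times d$ matrix $M$. By (2.1),
$$(\lambda-x(\lambda,S))^\top Gc=0\qquad\text{whenever }c\text{ is supported on }S. \tag{4.2}$$
Given $r\in[0,1]^N$, let $v_i=\langle r,x(\delta_i,S)\rangle$ and $c=(I-\rho)v$. Then $c$ is supported on $S$ and $\|c\|_\infty\le1$. Since $v=r$ on $S$, every distribution $y$ on $S_+$ satisfies
$$\langle r,x(\lambda,S)-y\rangle=(\lambda-y)^\top Gc. \tag{4.3}$$

Let $c_z$ be this vector for $(\rho_z,S_z)$, and define
$$F(z,z')=(\lambda_z-\bar x(S_{z'}))^\top G_zc_{z'}.$$
By (4.3), the quantity that we must bound is $\mathbb EF(z,z)$. By (4.2), we may replace $\lambda_z$ by $x_z(S_{z'})$ in the definition of $F$. As $\|G_zc_{z'}\|_\infty\le H$, this shows that $\mathbb E_{z'}F(z,z')^2\le4H^2D_z^2$.

Write $\lambda_z=\Psi u_z$ on the products and put $y=\bar x(S_{z'})$. Expanding $G_z$ gives
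$$F(z,z')=\langle u_z+M_z^\top\Phi^\top\lambda_z,\ \Psi^\top c_{z'}\rangle-\big\langle M_z,\ (\Phi^\top y)(\Psi^\top c_{z'})^\top\big\rangle-\langle y,c_{z'}\rangle .$$
This is an inner product, in dimension $d^2+d+1$, of a vector depending on $z$ and a vector depending on $z'$. The first claim follows from (4.1) and the Cauchy–Schwarz inequality.

For the cover, use the norm $\|Y\|=\max_{i,\,|S|\le K}\sum_{j\in S}|Y_{ij}|$. The matrices $G-I$ lie in a ball of radius $H$ in a space of dimension at most $d^2$. By comparing volumes, a maximal $1/(2T^2)$-separated set of them has at most $(1+4HT^2)^{d^2}$ members.

For $y=x^{\rho'}(\lambda,S)$, equations (4.2) and (4.3) give
$$|\langle r,x^\rho(\lambda,S)-y\rangle|=|(\lambda-y)^\top(G-G')c|\le2\|G-G'\| .$$
The supremum of the left side over $r\in[0,1]^N$ is the total variation distance, so the separated set gives a cover. ∎

**Theorem 4.5.** *For chains with features, there is a learner for the unconstrained problem with*
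$$\mathrm{DReg}=O\big(Hd^2\sqrt{T\log(HT)}\big).$$
*For any fixed $\mathcal F$ and $r$, there is a learner that attains the same bound against the best $S\in\mathcal F$, for every sequence $\lambda_1,\dots,\lambda_T\in\Lambda$ fixed in advance.*

*Proof.* The first statement follows from Lemma 4.4 and Proposition 3.2(b).

For the second, take a $1/T$-net of $\Lambda$ in the $\ell_1$ norm on the products, of size at most $(1+2T)^d$. Let $\Pi$ contain one optimal member of $\mathcal F$ for each chain in $\mathcal N$ and each point of this net. The total revenue of a fixed $S$ is $T\langle r,x(\frac1T\sum_t\lambda_t,S)\rangle$. Some member of $\Pi$ is therefore within $T(2/T+2/T^2)\le4$ of the best assortment, and Proposition 3.2(a) applies. ∎

## 5 A polynomial-time algorithm

We return to chains without features and unrestricted demand. In this section $r$ is fixed and every assortment is feasible. We also make the following assumption.

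**Assumption 5.1.** There is a known $\gamma>0$ with $\rho_{i0}\ge\gamma$ for every product $i$.

Let $V^*$ solve (2.2) with $f=r$ and $A=[N]$, and let $S^*=\{i:V^*_i=r_i\}$. The algorithm keeps a set $B$ of accepted products and a disjoint set $U$ of undecided products, and aims to maintain
$$B\subseteq S^*\subseteq B\cup U. \tag{5.1}$$
An *epoch* is a stretch of rounds during which $B$ and $U$ do not change. Within an epoch we sample uniformly from
$$\mathcal D=\{B\cup E:\ E\subseteq U,\ |E|\le2\},\qquad |\mathcal D|\le N^2 .$$
Because this sampling rule is fixed, the estimates from an epoch all refer to one aggregate demand, whatever the adversary does.

### 5.1 An optimistic linear program

Consider the first $n$ rounds of an epoch, and let $\bar\lambda$ be the sum of their demands. Write $x(S)=x(\bar\lambda,S)$ and $R(S)=\langle r,x(S)\rangle$. For $i,j\in U$ define
$$p_i=x_i(B\cup\{i\}),\quad p_{ij}=x_i(B\cup\{i,j\}),\quad a_i=r_i-\langle r,x(\delta_i,B)\rangle,\quad k_{ij}=x_j(\delta_i,B\cup\{j\}).$$
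The $a_i$ are the adjusted prices of Désir, Goyal, Segev and Ye [7].

Let $B\subseteq S\subseteq B\cup U$, and imagine that each customer continues after her purchase until she reaches $B_+$. The Markov property gives
$$R(S)-R(B)=\sum_{i\in U}x_i(S)a_i,\qquad\quad \sum_{i\in U}x_i(S)k_{ij}\le p_j\quad(j\in U), \tag{5.2}$$
with equality in the second relation when $j\in S$. Adding products can only reduce the sales of product $i$, so we also have
$$x_i(S)\le p_i,\qquad\text{and}\qquad x_i(S)\le p_{ij}\ \text{ if }j\in S. \tag{5.3}$$
Two special cases of (5.2), which are versions of an identity in [16], are
$$p_ia_i=R(B\cup\{i\})-R(B),\qquad p_{ij}k_{ij}=p_j-p_{ji}\quad(i\ne j). \tag{5.4}$$

Each of $R(B)$, $R(B\cup\{i\})$, $p_i$ and $p_{ij}$ has the form $\langle f,x(S)\rangle$ with $S\in\mathcal D$ and $0\le f\le1$. We estimate it by $|\mathcal D|\sum_t\mathbb I\{S_t=S\}f_{I_t}$, summed over the $n$ rounds, and mark the estimate with a hat. Set
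$$\iota=\log(4N^2T^3),\qquad \epsilon=\epsilon_n=\big\lceil 2N\sqrt{n\iota}+N^2\iota\big\rceil .$$

The estimation errors are martingales whose increments and conditional variances are at most $N^2$. We apply Lemma B.2 with a union bound over the first round of the epoch, the value of $n$, and the at most $2N^2$ estimates. With probability at least $1-1/T$, every error is at most $\epsilon_n$ throughout the run. We call this the *good event*.

We now choose optimistic coefficients.

- Let $\bar a_i$ be the largest $a\in[-1,1]$ with $|a\hat p_i-(\hat R(B\cup\{i\})-\hat R(B))|\le3\epsilon$.
- For $i\ne j$, let $\underline k_{ij}$ be the smallest $k\in[0,1]$ with $|k\hat p_{ij}-(\hat p_j-\hat p_{ji})|\le3\epsilon$. Let $\underline k_{jj}=1$.

If no such number exists we use $0$. On the good event the true coefficients qualify by (5.4), and so
$$\bar a_i\ge a_i,\quad p_i(\bar a_i-a_i)\le6\epsilon,\qquad \underline k_{ij}\le k_{ij},\quad p_{ij}(k_{ij}-\underline k_{ij})\le6\epsilon. \tag{5.5}$$

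For a charge $\theta\in[0,1]$ on each sale from $U$, consider the linear program
$$\bar W(\theta)=\max_{b\ge0}\ \sum_{i\in U}b_i(\bar a_i-\theta)\qquad\text{such that}\qquad\sum_{i\in U}b_i\underline k_{ij}\le\hat p_j+\epsilon\quad\forall j\in U. \tag{B}$$
The true quantity corresponding to it is
$$W(\theta)=\max_{B\subseteq S\subseteq B\cup U}\ \sum_{i\in U}x_i(S)(a_i-\theta).$$

An individual $k_{ij}$ may be impossible to estimate, since $p_{ij}=0$ when every route to $i$ passes through $j$. The next lemma shows that Program (B) is accurate in spite of this. Its proof uses a finite version of the filling scheme of Rost [22].

**Lemma 5.1.** *On the good event, $\bar W(\theta)\ge W(\theta)$. Moreover, for any optimal $b$ there is a convex combination $y$ of the vectors $x(S)$, $B\subseteq S\subseteq B\cup U$, such that*
$$0\le b_j-y_j\le6N\epsilon\quad(j\in U),\qquad \sum_{i\in U}y_i(a_i-\theta)\ge\bar W(\theta)-12N^2\epsilon .$$

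*Proof.* By (5.2) and (5.5), the restriction of each $x(S)$ to $U$ is feasible, and its objective value is not underestimated. This proves the first claim.

To construct $y$, start from $y=0$ and run a clock for one unit of time. Let $y$ grow at rate $x(S)$, where $S=B\cup\{i\in U:y_i<b_i\}$ is the current set. This set changes at most $N$ times. The final $y$ is therefore a convex combination of the required kind, and $y_i\le b_i$ on $U$.

Suppose that $y_j<b_j$ at the end. Then $j$ belonged to every set that was used, so $\sum_iy_ik_{ij}=p_j$ by (5.2) and $y_i\le p_{ij}$ by (5.3). It follows from (5.5) that $\sum_iy_i\underline k_{ij}\ge p_j-6(N-1)\epsilon$. Feasibility of $b$ now gives
$$b_j-y_j\le\sum_{i\in U}(b_i-y_i)\underline k_{ij}\le2\epsilon+6(N-1)\epsilon\le6N\epsilon .$$

Finally, $\bar a_i-\theta\le1$, so replacing $b$ by $y$ in the objective loses at most $6N^2\epsilon$. As $y_i\le p_i$, replacing $\bar a$ by $a$ loses at most a further $6N\epsilon$. ∎

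### 5.2 The algorithm and its regret

#### Linear programming algorithm for unknown $\rho$ and hidden $\lambda_t$

**Require:** revenues $r$, bound $\gamma$, horizon $T$.

Set $B=\emptyset$, $U=[N]$ and $J=\lceil\log_2T\rceil$. In each round:

- **Step 1.** Offer a uniformly random member of $\mathcal D$, and update the estimates of the current epoch.
- **Step 2.** If some $i\in U$ has $\hat R(B\cup\{i\})-\hat R(B)<-2\epsilon$, delete one such $i$ from $U$ and begin a new epoch.
- **Step 3.** Otherwise, find an optimal solution $b^\theta$ of Program (B) for each $\theta\in\{2^{-1},\dots,2^{-J}\}$. If $\gamma\theta\,b^\theta_j\ge18N^2\epsilon$ for some $j$ and $\theta$, move one such $j$ from $U$ to $B$ and begin a new epoch.

**Lemma 5.2.** *On the good event, (5.1) holds in every round.*

*Proof.* It holds initially, so suppose that it holds before an update.

If Step 2 deletes $i$, then $a_i<0$ by (5.4). Thus $r_i<\langle r,x(\delta_i,B)\rangle\le V^*_i$, and $i\notin S^*$.

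Suppose that Step 3 accepts $j$ using the charge $\theta$. Let $r^\theta$ equal $r-\theta$ on $U$ and $r$ elsewhere, and let $V^\theta$ solve (2.2) for $f=r^\theta$ and $A=B\cup U$. Since $S^*\subseteq A$, Lemma 2.1 gives
$$V^\theta\le V^*\le V^\theta+\theta .$$
On $B$ we have $V^*=r$, and hence $V^\theta=r$. The optimal assortment of Lemma 2.1 for $r^\theta$ therefore contains $B$, which shows that $W(\theta)=\langle\bar\lambda,V^\theta\rangle-R(B)$.

Take $y$ from Lemma 5.1, and average the inequality of Lemma 2.1 over the sets that make up $y$. This gives
$$y_j(V^\theta_j-r^\theta_j)\le W(\theta)-\sum_{i\in U}y_i(a_i-\theta)\le12N^2\epsilon .$$
On the other hand, $\gamma\theta y_j\ge18N^2\epsilon-6N\epsilon\ge12N^2\epsilon$. It follows that $V^\theta_j\le r_j-\theta+\gamma\theta$. By Assumption 5.1,
$$(\rho V^*)_j\le(\rho V^\theta)_j+(1-\gamma)\theta\le V^\theta_j+(1-\gamma)\theta\le r_j,$$
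so $j\in S^*$. ∎

**Theorem 5.3.** *Under Assumption 5.1, for every adversary, the algorithm satisfies*
$$\mathrm{DReg}=O\big(\gamma^{-1}N^{9/2}\sqrt T\log^{3/2}(NT)\big).$$
*In each round it solves at most $\lceil\log_2T\rceil$ linear programs with at most $N$ non-negative variables and $N$ constraints.*

*Proof.* Work on the good event, and suppose that no update is made after round $n$ of an epoch. Since Step 3 does not accept a product, $\theta\sum_jb^\theta_j\le18N^3\epsilon/\gamma$ for each charge $\theta$. The constraints of Program (B) do not depend on $\theta$, so
$$\bar W(\theta)\le\bar W(2\theta)+18N^3\epsilon/\gamma .$$
We have $\bar W(1)=0$, and each $x(S)$ has total mass $n\le2^J$. Summing over the charges gives
$$R(S^*)-R(B)=W(0)\le W(2^{-J})+1\le18JN^3\epsilon/\gamma+1 .$$

Since Step 2 does not delete a product, $p_ia_i\ge-4\epsilon$ for all $i\in U$. By (5.2) and (5.3), every $S\in\mathcal D$ then has $R(S)\ge R(B)-8\epsilon$. Consequently
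$$R(S^*)-R(S)\le26JN^3\epsilon_n/\gamma+1\qquad\text{for all }S\in\mathcal D. \tag{5.6}$$

The demand $\lambda_t$ is chosen before $S_t$ is drawn. In computing DReg we may therefore replace the regret of each round by its average over $\mathcal D$. Apply (5.6) to all but the last round of an epoch, and bound the last round by $1$. An epoch of length $n$ then contributes at most $26JN^3\epsilon_n/\gamma+2$.

At most $N$ epochs have $U\ne\emptyset$, and after them the algorithm offers $S^*$. Their lengths sum to at most $T$, so the corresponding values of $\epsilon_n$ sum to $O(N^{3/2}\sqrt{T\iota}+N^3\iota)$. If $T\ge N^3\iota$, the first term dominates and the stated bound follows. If $T<N^3\iota$, the trivial bound $T\le N^{3/2}\sqrt{T\iota}$ suffices. The failure of the good event adds at most $1$. ∎

### 5.3 Discussion of results

The dependence on $T$ in Theorem 4.2 is optimal up to logarithmic factors, since stationary MNL models are a special case [4]. Even for constant demand it improves on the $T^{2/3}$ rate of [19]. We do not claim that the powers of $N$, $d$ and $H$ are optimal.

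Our results are consistent with the lower bound of [17], because changing the weights of an MNL model changes its transition matrix as well as its demand. Proposition A.1 shows that changing transitions are an obstacle even without constraints.

Theorems 4.2 and 4.5 make no claim about running time. Under cardinality constraints a polynomial-time algorithm is not to be expected, as the known parameter problem is already APX-hard [7]. In Theorem 5.3, Assumption 5.1 is used only in the last display of Lemma 5.2. There it turns near-optimality under a charge into exact membership of $S^*$.

## 6 Conclusion

We have shown that a seller can learn from purchases alone with regret $\mathrm{poly}(N)\sqrt T$, when first choices are adversarial and substitution follows any fixed unknown Markov chain. The proof rests on linear equations for the purchase probabilities that hold across assortments and are always well conditioned. With product features, similar equations give regret that is independent of the number of products.

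Two questions remain. The first is whether polynomial time is possible in the unconstrained problem without Assumption 5.1. The second is whether adversarial demand changes the optimal power of $N$.

## A Lower bound when the transitions may change

Here we allow the adversary to choose a new chain in each round. As in [17], we hide one good assortment by cancellation, but we do not need a cardinality constraint.

**Proposition A.1.** *Let every assortment be feasible, let $r_N=1$, and let $r_i=1/2$ for $i<N$. For $T\ge8^N$ and any learner, there is a sequence $(\lambda_t,\rho_t)$ on which the regret against some fixed assortment is at least $\sqrt{2^{N-1}T}/32$.*

*Proof.* Put $n=N-1$. An ordered list of distinct products is a deterministic chain that ends at $0$. Given $E\subseteq[n]$ and $\xi\in[0,1/2]$, draw each customer's list independently as follows.

- With probability $1/4$ the list is empty.
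- With probability $1/4$ it consists of product $N$ alone.
- Otherwise, list a uniformly random set $X\subseteq[n]$ in increasing order. Then append product $N$ with probability $\frac12+\xi\,\mathbb I\{E\subseteq X\}(-1)^{|X\setminus E|}$.

If $N\notin S$, the revenue is at most $1/4$ and the outcome does not depend on $(E,\xi)$. If $N\in S$ and $\xi=0$, the revenue is exactly $1/2$. For such an $S$, the only effect of $\xi$ is to move probability
$$\xi2^{-N}\sum_{E\subseteq X\subseteq[n]\setminus S}(-1)^{|X\setminus E|}=\Delta\,\mathbb I\{S=[N]\setminus E\},\qquad \Delta=\xi2^{-N},$$
from outcome $0$ to outcome $N$. So $S_E=[N]\setminus E$ is better than every other assortment by at least $\Delta$, and no other assortment is affected.

Take $\Delta=\frac18\sqrt{2^n/T}$, for which $\xi\le1/2$. Choose $E$ so that, when $\xi=0$, the learner offers $S_E$ at most $T2^{-n}$ times in expectation. The outcomes $0$ and $N$ each have probability at least $1/4$ under $S_E$, so one such offer contributes at most $8\Delta^2$ to the KL-divergence. By the chain rule and Pinsker's inequality, the interactions with and without the perturbation are within $2\Delta\sqrt{T2^{-n}}=1/4$ in total variation.

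Under the perturbation, the learner therefore offers $S_E$ at most $3T/4$ times in expectation, and its expected regret is at least $\Delta T/4$. Some fixed sequence of lists attains at least this average. ∎

## B Standard results

**Lemma B.1** (Warren [25], in the form given in [14])**.** *Let $m\ge n$. Any $m$ real polynomials of degree at most $D\ge1$ in $n$ variables realise at most $(8eDm/n)^n$ sign patterns in $\{-,0,+\}^m$.*

**Lemma B.2** (Freedman [12])**.** *Let $M_n$ be a martingale with $M_0=0$ and increments bounded in absolute value by $b$. Suppose that the conditional variances of its first $n$ increments sum to at most $v$. Then, for every $\iota>0$,*
$$\mathbb P\big(|M_n|\ge\sqrt{2v\iota}+\tfrac23b\iota\big)\le2e^{-\iota}.$$
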